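# A TELESCOPING ERROR BOUND FOR DEFINABLE SYSTEMS OF EQUATIONS AND INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X(b)$ be the solution set of $G(x)\le b$ within a compact set. The data are assumed continuous and definable in an o-minimal structure (polynomial, for example). We construct one bounded definable function $\Phi$ such that the Hausdorff distance between $X(a)$ and $X(b)$ is at most $\Phi(b)-\Phi(a)$ whenever $a\le b$ and $X(a)\ne\emptyset$. Neither convexity nor a constraint qualification is needed. This extends the sublevel set form of Kurdyka's theorem from one inequality to any number. The analogue for $2\times2$ matrix inequalities is false.

For definable $C^1$ data we obtain two further results. Trajectories of the continuous Robinson–Newton method that stay in a given compact set have uniformly bounded length. The domain splits into finitely many pieces, independent of $b$, such that Huang's one-sided linearization of the violated constraints is solvable throughout any piece containing a solution.

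## 1. Introduction

This paper concerns the problem

**1.1** Find $x\in\mathbb R^n$ with $g(x)\le0$ and $h(x)=0$.

Put $G=(g,h,-h)$ and let $m$ be the number of its components. An approximate solution satisfies each constraint to its own tolerance, so for a compact set $\Omega$ we study

**1.2** $\qquad X(b)=\{x\in\Omega \mid G(x)\le b\},\qquad b\in\mathbb R^m .$

Newton's method was extended to 1.1 in [Pshenichnyi, 1970] and [Robinson, 1972]. In [Huang, 1973] a stepsize was added, and convergence of the resulting sequence was left open. Huang then linearized each equation on one side only, and argued that under compactness and a positive linear independence assumption the steps are bounded by the residuals and can be summed.

Those two assumptions cannot hold together when an inequality is present. They make the solution set compact and nonempty, and at a minimizer of $g_1$ on it they supply a curve in $\{h=0\}$ along which every $g_j$ decreases. We therefore ask for a summable bound that needs no regularity.

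Throughout, *definable* means definable in a fixed o-minimal structure on the real field. Semialgebraic data qualify, as do analytic functions restricted to a compact box. Inequalities, maxima and signs of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

**1.3 Theorem (Telescoping error bound):** Let $X(b)$, $b\in\mathbb R^m$, be subsets of a closed ball of diameter $R$ in $\mathbb R^n$. Assume that $\{(b,x)\mid x\in X(b)\}$ is closed and definable, and that $X(a)\subset X(b)$ for $a\le b$. Then there are a constant $K$ and a definable, nondecreasing, upper semicontinuous function $\Phi:\mathbb R^m\to[0,KR]$ such that

$$\operatorname{dist}(x,X(a))\le\Phi(b)-\Phi(a)\qquad\text{whenever } a\le b,\ X(a)\neq\emptyset,\ x\in X(b).$$

If the data range over a definable family, one $K$ serves for the whole family.

The theorem applies to 1.2 when $\Omega$ and $G$ are definable and $G$ is continuous. For every $x\in\Omega$ and every $b$ with $X(b)\ne\emptyset$ it gives

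**1.4** $\qquad\operatorname{dist}(x,X(b))\le\Phi(\max\{G(x),b\})-\Phi(b).$

For every sequence $b^0\ge b^1\ge\cdots$ with nonempty solution sets, the Hausdorff distances satisfy

**1.5** $\qquad\sum_i d_H\big(X(b^i),X(b^{i+1})\big)\le KR.$

For polynomials of degree at most $d$ on a ball, $K$ depends only on $n,m,d$, and not on the coefficients. We make no attempt to estimate it.

For linear systems, [Hoffman, 1952] gives 1.4 with a linear $\Phi$. Polynomial systems have Hölder error bounds (see [Basu and Mohammad-Nezhad, 2022]), but a bound with exponent below one does not telescope.

For $m=1$, Theorem 1.3 is essentially the inequality of [Kurdyka, 1998] in the sublevel set form of [Bolte et al., 2010]. Uniform length bounds for that case are in [D'Acunto and Kurdyka, 2021]. The closest result known to us is [Daniilidis and Drusvyatskiy, 2017], on definable sets moving with one real parameter. It applies when $b$ follows a definable curve, which the residuals of an iteration need not do. Nor can the coordinates of $b$ be treated separately (Example 6.1).

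Section 2 shows that a definable set containing a long increasing sequence also contains an increasing arc of bounded complexity that spans one of its steps. Section 3 uses this to prove Theorem 1.3. Section 4 treats Newton methods, and Section 5 treats nonlinear programs. Section 6 gives examples marking the limits of the results.

We use the following standard facts [van den Dries, 1998].

**1.6a** Sets described by first order formulas in definable sets are definable. Definable choice and curve selection hold.

**1.6b** A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces.

**1.6c** A definable set is a finite union of $C^1$ cells, which are locally closed submanifolds. They can be chosen so that given definable functions are $C^1$ on each. Also $\dim(\overline T\setminus T)<\dim T$ for nonempty definable $T$.

**1.6d** In a definable family, the numbers of monotone pieces, of cells and of connected components are bounded, and these sets again form definable families.

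## 2. Chains in Definable Sets

A *box* is a product of closed intervals, possibly degenerate or unbounded. An *open box* is a product of open intervals. Let $B(x,z)$ be the smallest box containing $x$ and $z$, written $[x,z]$ if $x\le z$. A *chain* is a sequence $a^0\le\dots\le a^N$. An arc is *monotone* if each coordinate is weakly monotone along it, and *increasing* if all coordinates are nondecreasing. A point counts as an arc. The projection on the coordinates in $J$ is $\pi_J$.

**2.1 Definition:** A *sheet* is a connected $C^1$ submanifold of $\mathbb R^m$ which is a relatively closed subset of some open box, and on which every $\pi_J$ has constant rank.

Sheets are close to the monotone cells of [Basu, Gabrielov and Vorobjov, 2013, 2015]. For those cells connectedness of the coordinate slices is a requirement, while here it follows from closedness. Step 2 below is their argument. Step 3 uses the elementary vectors of [Rockafellar, 1969].

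**2.2 Lemma:** Let $M$ be a sheet and $x,z\in M$.

(a) $M\cap B$ is connected or empty for every box $B$.

(b) $x$ and $z$ are joined by a monotone arc which is a union of at most $m$ sets $M\cap B$, with $B$ a compact box.

(c) $x$ is a limit of points $y\in M$ with $\operatorname{sign}(y-x)=\operatorname{sign}(z-x)$.

*Proof:* Let $M$ be closed in the open box $U$. We use induction on $d=\dim M$, the case $d=0$ being trivial.

*Step 1. The level sets of each coordinate $y_j$ on $M$ are connected.* If $y_j$ is not constant on $M$, it is a submersion. Call the components of its level sets *leaves*. The rank of $\pi_J$ on a leaf is one less than that of $\pi_{J\cup\{j\}}$ on $M$, so the leaves are sheets of dimension $d-1$.

Let $\Lambda$ be the space of leaves. As for any foliation, the quotient map $M\to\Lambda$ is open. Submersion charts show that $y_j$ induces a local homeomorphism $\Lambda\to\mathbb R$.

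Suppose $u^k\to u$ and $v^k\to v$ in $M$, with $u^k,v^k$ in a common leaf $L_k$. By induction $L_k\cap B(u^k,v^k)$ is connected, and it is compact. A subsequence of these sets has a Hausdorff limit. This limit is connected, contains $u$ and $v$, and lies in $B(u,v)\subset U$. It therefore lies in one level set of $y_j$ on $M$, so $u$ and $v$ share a leaf.

The leaf relation is thus closed, and $\Lambda$ is Hausdorff. Being path connected, $\Lambda$ is then arcwise connected. A continuous, locally injective real function on an arc is injective. Hence $\Lambda\to\mathbb R$ is injective, as required.

*Step 2. Proof of (a).* Impose the inequalities defining $B$ one at a time. Suppose $Y=M\cap B'$ is connected and $y_j$ is not constant on $M$. By Step 1 and induction, $Y\cap\{y_j=c\}$ is connected or empty. This is the intersection of the closed subsets $Y\cap\{y_j\le c\}$ and $Y\cap\{y_j\ge c\}$, whose union is connected. So each of them is connected or empty.

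*Step 3. Proof of (b).* Let $x\ne z$ and $J=\{j\mid x_j=z_j\}$. By (a), $x$ is not isolated in $M\cap B(x,z)$. A limit of secants gives a nonzero vector in the pointed polyhedral cone

$$\{v\in T_xM\mid v_J=0,\ (z_j-x_j)v_j\ge0\text{ for all }j\}.$$

Choose $v$ spanning an extreme ray, and let $I=\{j\mid v_j=0\}\supset J$. Then $T_xM\cap\ker\pi_I=\mathbb Rv$.

By constancy of the ranks, $\Gamma=M\cap\{y_I=x_I\}$ is a curve on which every $y_j$ with $j\notin I$ has nonzero derivative. By (a) it is connected. Follow $\Gamma$ from $x$ in the direction $v$. Each $y_j$ with $j\notin I$ starts moving toward $z_j$ and is strictly monotone. This half of $\Gamma$ is noncompact and closed in $U$, so it leaves $B(x,z)$.

Hence there is a first point $x'$ at which some $y_j$ with $j\notin I$ equals $z_j$. The arc from $x$ to $x'$ is $M\cap B(x,x')$. The point $x'$ lies in $B(x,z)$ and agrees with $z$ in more coordinates than $x$ does. So we reach $z$ after at most $m$ such arcs.

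*Step 4. Proof of (c).* For each set $I$ used in Step 3, $T_yM\cap\ker\pi_I$ is a line depending continuously on $y\in M$, and no coordinate outside $I$ vanishes on it. Since $M$ is connected, its sign pattern, up to an overall sign, does not depend on $y$.

So for each arc of Step 3 there is a vector in $T_xM$ having the signs of the direction of that arc. The sum of these vectors has the signs of $z-x$. It is the velocity at $x$ of a $C^1$ curve in the submanifold $M\cap\{y_J=x_J\}$, and this curve gives (c). ∎

**2.3 Theorem:** For every definable family of sets $T\subset\mathbb R^m$ there are an integer $N\ge1$ and a definable family $\mathcal M$ with the following property. If a member $T$ contains a chain $a^0\le\dots\le a^N$, then $T$ contains a sheet $M\in\mathcal M$ with points $u,u'\in M$ such that, for some $i$,

$$a^0\le u\le a^{i-1}\le a^i\le u'\le a^N .$$

*Proof:* Suppose first that all members are compact. We use induction on a bound $d$ for their dimensions. For a family of empty sets take $N=1$.

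Let $Z$ be the set of points of $T$ having no neighborhood in which $T$ is a $d$-dimensional $C^1$ submanifold with all $\pi_J$ of constant rank. The sets $Z$ are compact and form a definable family. By 1.6c they have dimension less than $d$. Let $N'$ and $\mathcal M'$ be given for them by induction.

Let $k$ bound the number of components of $T\cap U$, over all members $T$ and all open boxes $U$. Let $\mathcal M$ consist of these components together with $\mathcal M'$. Put $N=(N'+1)(k+1)-1$, and divide the chain into blocks with bounding boxes

$$B_r=[a^{r(k+1)},\,a^{r(k+1)+k}],\qquad r=0,\dots,N'.$$

Suppose some $B_r$ misses $Z$. Then so does an open box $U\supset B_r$, and the components of $T\cap U$ are sheets. Two of the $k+1$ terms of that block lie in the same component. Take them as $u$ and $u'$.

Otherwise choose $z^r\in Z\cap B_r$ for each $r$. These points lie in $[a^0,a^N]$ and satisfy

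$$z^{r-1}\le a^{r(k+1)-1}\le a^{r(k+1)}\le z^r .$$

So the conclusion for the chain $(z^r)$ in $Z$ implies the conclusion for $(a^i)$.

In general, each $T$ is a union of at most $l$ cells $C$ from a definable family. Each $C$ is locally closed, so it is the increasing union, as $\varepsilon\downarrow0$, of the compact sets

$$C_\varepsilon=\{y\in\overline C\mid\|y\|\le1/\varepsilon,\ \operatorname{dist}(y,\overline C\setminus C)\ge\varepsilon\}.$$

Take $N$ and $\mathcal M$ for the definable family of all $C_\varepsilon$. A chain of $l(N+1)$ terms in $T$ has $N+1$ terms in one cell, and hence in one $C_\varepsilon$. The conclusion for this subchain implies it for the whole chain. ∎

The next lemma produces chains from points chosen arbitrarily in boxes.

**2.4 Lemma:** For all $m,k\ge1$ there is an $N$ with the following property. Let $a^0\le\dots\le a^N$ in $\mathbb R^m$, and let a point $z(p,i,q)\in[a^p,a^q]$ be given for all $p<i<q$. Then there are indices

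$$p_0<\dots<p_k<i_0<\dots<i_k<q_0<\dots<q_k$$

such that the points $z(p_\nu,i_\nu,q_\nu)$, $\nu=0,\dots,k$, form a chain.

*Proof:* Color each quintuple $p<r<i<s<q$ by recording, for every $j$, which of the inequalities

$$\text{(A)}\quad z_j(p,i,q)<a^r_j,\qquad\qquad\text{(B)}\quad z_j(p,i,q)<a^s_j$$

hold. For large $N$, Ramsey's theorem gives a set $E$ of $6k+5$ indices whose quintuples all have one color. Take every second element of $E$, starting with the first, as the required $3k+3$ indices.

Let $z=z(p,i,q)$ and $z'=z(p',i',q')$ be consecutive selected points, so that $p<p'<i<i'<q<q'$. Fix $j$. There are three cases.

- If (A) holds on $E$, then $z_j<a_j^{p'}\le z'_j$.
- If (B) fails on $E$, then $z'_j\ge a^q_j\ge z_j$.
- If (A) fails and (B) holds, choose $t\in E$ with $i<t<i'$. Then $z_j<a^t_j\le z'_j$.

Thus $z\le z'$. ∎

## 3. The Error Bound for Systems of Equations and Inequalities

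Let $\partial D$ denote the Clarke subdifferential of $D$. It is definable when $D$ is. We use the following result [Davis et al., 2020, Theorem 5.8].

**3.1 Chain rule:** If $D$ is locally Lipschitz and definable, and $z(\cdot)$ is absolutely continuous, then for almost every $t$ we have $(D\circ z)'(t)=\zeta\cdot z'(t)$ for all $\zeta\in\partial D(z(t))$.

**3.2 Lemma:** Let $Q\subset\mathbb R^n$ be a closed ball of diameter 1. Let $D:\mathbb R^n\times\mathbb R^m\to[0,1]$ range over a definable family of Lipschitz functions $D(x,y)$, each 1-Lipschitz in $x$ and nondecreasing in $y$. Then there are a constant $K$ and nondecreasing functions $\Phi:\mathbb R^m\to[0,K]$, definable jointly with the parameters of $D$, such that

$$D(x,b)-D(x,a)\le\Phi(b)-\Phi(a)\qquad\text{for }x\in Q,\ a\le b .$$

No common bound on the Lipschitz constants in $y$ is assumed.

*Proof:* It suffices to find, for each $j$, a bounded nondecreasing $\Phi_j$ that works when $a$ and $b$ differ only in coordinate $j$. We can then take $\Phi=\sum_j\Phi_j$ and change one coordinate at a time. We treat $j=1$. Every construction below is definable in the parameters of $D$, and every constant is independent of them.

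*Step 1. The largest rate of change.* Each $(\xi,\eta)\in\partial D(x,y)$ has $\|\xi\|\le1$ and $\eta\ge0$. Define

$$w(y)=\max\{\eta_1\mid(\xi,\eta)\in\partial D(x,y),\ x\in Q\}.$$

Since $\partial D$ is bounded and has closed graph, the maximum is attained and $w$ is upper semicontinuous. Choose a maximizing $x(y)\in Q$ definably. For $a\le b$ define

$$V_{ab}(t)=\max\{w(y)\mid y\in[a,b],\ y_1=t\},\qquad a_1\le t\le b_1,$$

$$T_{ab}=\{y\in\mathbb R^m\mid a_1\le y_1\le b_1,\ w(y)\ge V_{ab}(y_1)\}.$$

The set $T_{ab}$ is allowed to extend outside $[a,b]$. If $x\in Q$, and $y\le y'$ lie in $[a,b]$ and differ only in the first coordinate, then 3.1 gives

**3.3** $\qquad D(x,y')-D(x,y)\le\displaystyle\int_{y_1}^{y'_1}V_{ab}(t)\,dt .$

Apply Theorem 2.3 to the family $\{T_{ab}\}$, obtaining an integer $k$ and a family $\mathcal M$. Let $\mathcal A$ consist of the increasing arcs that are unions of at most $m$ sets $M\cap B$, with $M\in\mathcal M$ and $B$ a compact box.

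An increasing arc is the same as a nonempty compact totally ordered set on which $\sigma=\sum_j y_j$ takes an interval of values. This is a first order condition, so $\mathcal A$ is a definable family.

*Step 2. A bound along the arcs of $\mathcal A$.* This step adapts the one parameter argument of [Kurdyka, 1998]. Parametrize $A\in\mathcal A$ by $\sigma$, so that $y(\sigma)$ is Lipschitz and nondecreasing. Put $x(\sigma)=x(y(\sigma))$ and $\delta(\sigma)=D(x(\sigma),y(\sigma))$.

Let $\Theta(\sigma)$ be the sum of the total variations of $\delta,x_1,\dots,x_n$ from the start of the arc up to $\sigma$. These functions take values in intervals of length one and have boundedly many monotone pieces. So $\Theta\le K_0$ for a constant $K_0$. Each variation is a supremum over partitions of bounded size, so $\Theta$ is definable uniformly in $A$.

Apply 3.1 on the intervals where $x(\sigma)$ is $C^1$, using a subgradient with $\eta_1=w(y(\sigma))$. Since $\eta\ge0$ and $\dot y\ge0$, almost everywhere

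$$w(y(\sigma))\,\dot y_1\le\eta\cdot\dot y=\dot\delta-\xi\cdot\dot x\le\dot\Theta .$$

For $t$ in the range of $y_1$ on $A$, let $\psi_A(t)$ be the value of $\Theta$ at the least $\sigma$ with $y_1(\sigma)=t$. Extend $\psi_A$ to $\mathbb R$ by its end values. Then $\Psi=\{\psi_A\}$ is a definable family of nondecreasing functions $\mathbb R\to[0,K_0]$. If $A\subset T_{ab}$, and $t\le t'$ lie in the range of $y_1$ on $A$, a change of variable gives

**3.4** $\qquad\displaystyle\int_t^{t'}V_{ab}\le\psi_A(t')-\psi_A(t).$

*Step 3. Every long chain has a good step.* Say that $\psi$ *controls* a compact box $B$ if

$$D(x,y')-D(x,y)\le\psi(y'_1)-\psi(y_1)$$

for all $x\in Q$ and all $y\le y'$ in $B$ differing only in the first coordinate. Call $B$ *good* if some $\psi\in\Psi$ controls it, and *bad* otherwise. Goodness is a definable property and passes to smaller boxes.

Take $N$ from Lemma 2.4 for $m$ and $k$. We claim that in every chain $a^0\le\dots\le a^N$ some box $[a^{i-1},a^i]$ is good.

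For $p<i<q$, let $z(p,i,q)$ maximize $w$ on $[a^p,a^q]\cap\{y_1=a^i_1\}$. Lemma 2.4 gives a chain $z^\nu=z(p_\nu,i_\nu,q_\nu)$, $\nu=0,\dots,k$. Put $a=a^{p_k}$ and $b=a^{q_0}$. For every $\nu$,

$$a^{i_\nu}\in[a,b]\subset[a^{p_\nu},a^{q_\nu}].$$

So $w(z^\nu)\ge V_{ab}(z^\nu_1)$, and the chain $(z^\nu)$ lies in $T_{ab}$.

By Theorem 2.3 and Lemma 2.2(b), $T_{ab}$ contains an arc $A\in\mathcal A$ whose first coordinate covers $[a_1^{i_{\nu-1}},a_1^{i_\nu}]$ for some $\nu$. By 3.3 and 3.4, $\psi_A$ controls $[a^{i_{\nu-1}},a^{i_\nu}]$. This proves the claim.

*Step 4. Construction of $\Phi_1$.* Let $H(y)$ be the largest $r\ge0$ for which there is a chain $a^0\le\dots\le a^r\le y$ with every $[a^{i-1},a^i]$ bad. By Step 3 we have $H<N$, so $H$ is definable. It is nondecreasing.

If $a\le b$ and $H(a)=H(b)$, then $[a,b]$ is good. Otherwise we could append $b$ to a longest chain for $a$.

For a good box put

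$$v(a,b)=\inf\{\psi(b_1)-\psi(a_1)\mid\psi\in\Psi\text{ controls }[a,b]\}\in[0,K_0].$$

If $c\le a\le b$ and $[c,b]$ is good, then $v(c,b)\ge v(c,a)+v(a,b)$. Define

$$\Phi_1(y)=(K_0+1)H(y)+\sup\{v(c,y)\mid c\le y,\ H(c)=H(y)\}.$$

This function is definable, with values in $[0,(K_0+1)N]$.

Let $a\le b$. If $H(a)<H(b)$, then $\Phi_1(b)-\Phi_1(a)\ge1$. If $H(a)=H(b)$, then $\Phi_1(b)-\Phi_1(a)\ge v(a,b)$. In both cases the difference is nonnegative, and it is at least $D(x,b)-D(x,a)$ when $a$ and $b$ differ only in the first coordinate. ∎

**3.5 Proof of Theorem 1.3:** After a translation and scaling, all $X(b)$ lie in $Q$. We may assume that they are not all empty. For $L\ge1$ define

$$\rho_L(x,y)=\min\Big\{1,\ \inf\{\|x-z\|+L\|b-y\|\mid b\in\mathbb R^m,\ z\in X(b)\}\Big\}.$$

This function is 1-Lipschitz in $x$ and $L$-Lipschitz in $y$. It is nonincreasing in $y$ because the sets are nested. Since the graph of $X$ is closed and $Q$ is compact, $\rho_L(x,y)\to\min\{1,\operatorname{dist}(x,X(y))\}$ as $L\to\infty$.

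Apply Lemma 3.2 to $1-\rho_L$, counting $L$ among the parameters. We obtain $\Phi_L:\mathbb R^m\to[0,K]$. For $a\le b$ and $x\in X(b)$ we have $\rho_L(x,b)=0$, so

$$\rho_L(x,a)\le\Phi_L(b)-\Phi_L(a).$$

For each $y$, the function $L\mapsto\Phi_L(y)$ is bounded and definable, so it has a limit $\Phi_\infty(y)$. The function $\Phi_\infty$ is definable and nondecreasing. It satisfies the required inequality, because distances within $Q$ are at most 1.

Finally let $e=(1,\dots,1)$ and $\Phi(y)=\inf_{s>0}\Phi_\infty(y+se)$. This function is also upper semicontinuous. For $x\in X(b)$,

$$\operatorname{dist}(x,X(a+se))\le\Phi_\infty(b+se)-\Phi_\infty(a+se).$$

As $s\downarrow0$ the left side tends to $\operatorname{dist}(x,X(a))$, again because the graph is closed. ∎

## 4. Newton Methods for Solving Systems of Equations and Inequalities

In this section $G$ is definable and $C^1$ on a definable open set $S\subset\mathbb R^n$, and $\Omega\subset S$ is compact and definable. No independence of gradients is assumed.

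We begin with the linearized problem

**4.1** $\qquad G_j(x)+\nabla G_j(x)p\le b_j\quad\text{for those } j \text{ with } G_j(x)>b_j .$

For $G=(g,h,-h)$ and $b=0$, this is the one-sided system of [Huang, 1973, 3.2], restricted to violated constraints as in Remark 2.19 of that paper.

**4.2 Theorem (Solvability of the one-sided linearization):** There is a finite definable partition of $S$ such that, whenever $x$ and $z$ lie in the same piece, some $p$ satisfies

$$\operatorname{sign}(\nabla G(x)p)=\operatorname{sign}(G(z)-G(x)).$$

Consequently, for every $b$, system 4.1 is solvable at all points of any piece that contains a solution of $G\le b$. The number of pieces is bounded in definable families.

*Proof:* Fix a nonzero $s\in\{-1,0,1\}^m$. Let $E_s$ be the set of $x\in S$ at which no $p$ has $\operatorname{sign}(\nabla G(x)p)=s$. Write $x\prec z$ if $\operatorname{sign}(G(z)-G(x))=s$. We claim that sequences $x^0\prec\dots\prec x^N$ in $E_s$ have bounded length.

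After changing the signs of some components of $G$, we may assume $s\ge0$. A long sequence gives a long chain in $T=G(E_s)$. Theorem 2.3 then gives points $u,u'$ of a sheet in $T$, and its inequalities force $\operatorname{sign}(u'-u)=s$.

By Lemma 2.2(c) and curve selection, there is a definable curve $y(t)\in T$ with $y(t)\to u$ as $t\downarrow0$ and $\operatorname{sign}(y(t)-u)=s$. Choose $x(t)\in E_s$ definably with $G(x(t))=y(t)$. By 1.6b, for small $t>0$ the curve $x$ is $C^1$ and $\operatorname{sign}\dot y(t)=s$. Since $\dot y=\nabla G(x)\dot x$, this contradicts $x(t)\in E_s$. The claim follows, with a bound that is uniform in definable families.

As in [Mirsky, 1971], let the height of $x\in E_s$ be the largest number of terms in such a sequence ending at $x$. Give height 0 to points outside $E_s$. Partition $S$ according to the heights for all nonzero $s$.

Let $x,z$ lie in one piece, and let $s=\operatorname{sign}(G(z)-G(x))$. If $s=0$, take $p=0$. If $s\neq0$ and $x\in E_s$, then $z\in E_s$ and $z$ has greater height, which is impossible. So $p$ exists. If moreover $G(z)\le b$, a large multiple of $p$ solves 4.1. ∎

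**4.3 Remark:** The usual linearization of equations has no such property. For $h(x)=(x,x^2)$, the equation $h(x)+\nabla h(x)p=h(z)$ is solvable only when $x=z$.

Now let $p(x)$ be Robinson's direction, the least norm solution of $G(x)+\nabla G(x)p\le0$, wherever that system is solvable. For the continuous method, the convergence question left in [Huang, 1973] has a positive answer. We do not assert that trajectories exist for all time.

**4.4 Convergence theorem for the continuous Newton method:** There is a constant $C$ such that every locally absolutely continuous $x:[0,t_*)\to\Omega$ with $\dot x=p(x)$ almost everywhere has length at most $C$. If $t_*=\infty$, then $x(t)$ converges to a solution of $G\le0$. For polynomials of degree at most $d$ on a ball of diameter $R$, one can take $C=K(n,m,d)R$.

*Proof:* Apply Theorem 1.3 to the sets

$$\widehat X(\sigma,y)=\{(x,s)\in\Omega\times[0,1]\mid s\le\sigma,\ G(x)\le sy\},\qquad(\sigma,y)\in\mathbb R^{1+m}.$$

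They are nested because $s\ge0$. Along the trajectory, $b(t)=(e^{-t},e^tG(x(t)))$ is nonincreasing, and $(x(t),e^{-t})\in\widehat X(b(t))$. So $\theta(t)=\Phi(b(t))$ is bounded and nonincreasing.

Fix $t$ at which $\dot\theta(t)$ and $p(x(t))$ exist, and write $x=x(t)$. For small $\tau>0$ there is a point

$$(x+q_\tau,\ e^{-t}(1-r_\tau))\in\widehat X(b(t+\tau))$$

within distance $\theta(t)-\theta(t+\tau)$ of $(x,e^{-t})$. Membership in this set and monotonicity of $b$ give

$$r_\tau\ge1-e^{-\tau},\qquad G(x+q_\tau)\le(1-r_\tau)G(x).$$

Along some sequence $\tau\downarrow0$ we have $q_\tau/\tau\to q$ and $r_\tau/\tau\to r$. These limits satisfy $r\ge1$, $\|q\|\le-\dot\theta(t)$ and $rG(x)+\nabla G(x)q\le0$. Hence

$$\|p(x)\|\le\|q/r\|\le-\dot\theta(t).$$

Integration bounds the length by $\sup\Phi$.

If $t_*=\infty$, the limit is a solution because $G(x(t))\le e^{-t}G(x(0))$. For the last statement, scale the ball to diameter one and use the uniformity of $K$. ∎

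With full steps the conclusion fails (Example 6.3). We next give a discrete method for which it holds, and in which each constraint keeps its own tolerance. Assume that $\Omega$ is convex and that each $\nabla G_j$ is $L$-Lipschitz on $\Omega$, with $L>0$.

**4.5 Algorithm:** Fix $\bar\lambda\in(0,1)$. Start with $x^0\in\Omega$ and a vector $y^0>0$ such that $G(x^0)\le y^0$. Given $(x^i,y^i)$, consider

**4.6** $\qquad$ Minimize $\tfrac12\|p\|^2$ subject to $G(x^i)+\nabla G(x^i)p\le(1-\lambda)y^i$.

Let $\lambda_i$ be the first of $\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$ for which 4.6 has a solution $p$ and a multiplier vector $\mu\ge0$ satisfying

$$\textstyle\sum_j\mu_j\le1/L,\qquad x^i+p\in S,\qquad G(x^i+p)\le(1-\lambda/2)y^i .$$

Stop if there is none. Otherwise set

$$x^{i+1}=x^i+p,\qquad y^{i+1}=\max\{G(x^{i+1}),(1-\lambda_i)y^i\}.$$

**4.7 Convergence theorem for algorithm 4.5:** Let $\Phi$ be given by Theorem 1.3 for the sets 1.2. If the iterates stay in $\Omega$, then

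$$\|x^{i+1}-x^i\|\le3\,[\Phi(y^i)-\Phi(y^{i+1})].$$

So the total length is at most $3KR$, and the whole sequence converges or terminates. Its limit or last point $\bar x$ either solves $G\le0$, or is a point at which 4.1 with $b=0$ is unsolvable.

*Proof:* Write $x=x^i$ and $\lambda=\lambda_i$. The optimality conditions for 4.6 give

$$p=-\textstyle\sum_j\mu_j\nabla G_j(x),\qquad\|p\|^2=\mu\cdot(G(x)-(1-\lambda)y^i).$$

Also $y^{i+1}_j\le(1-\lambda)y^i_j+\tfrac L2\|p\|^2$ for every $j$. The set $X(y^{i+1})$ contains $x^{i+1}$. Let $z$ be a point of it nearest to $x$, and put $\delta=\|z-x\|$. Then

$$\tfrac12\|p\|^2\le\mu\cdot(G(x)-y^{i+1})\le\mu\cdot(G(x)-G(z))\le\|p\|\delta+\tfrac12\delta^2 .$$

Hence $\|p\|\le(1+\sqrt2)\delta$. Since $x\in X(y^i)$ and $y^{i+1}\le(1-\lambda/2)y^i\le y^i$, Theorem 1.3 gives the step bound.

Let $\bar y$ be the limit or last value of $y^i$, so that $G(\bar x)\le\bar y$. If $\sum\lambda_i=\infty$, then $\bar y=0$ and $\bar x$ is a solution. Otherwise $\bar y\ge\prod(1-\lambda_i)\,y^0>0$.

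In that case suppose 4.1 with $b=0$ is solvable at $\bar x$. Let $J=\{j\mid G_j(\bar x)=\bar y_j\}$. There is a $v$ with $\nabla G_j(\bar x)v\le-2\bar y_j$ for $j\in J$. The following statements hold uniformly for $(x,y)$ near $(\bar x,\bar y)$ with $G(x)\le y$, and for small $\lambda$.

- The vector $\lambda v$ is feasible in 4.6, so $\|p\|\le\lambda\|v\|$.
- The constraints outside $J$ are inactive at $p$. So $\sum_j\mu_j\bar y_j\le p\cdot v$, and $\sum_j\mu_j=O(\lambda)$.
- $x+p\in S$ and $G(x+p)\le(1-\lambda)y+o(\lambda)$.

Thus every sufficiently small $\lambda$ is accepted there. This excludes both termination and $\lambda_i\to0$, which is a contradiction. ∎

## 5. Applications in Nonlinear Programming

Let $\Omega$ be compact and definable, let $G$ be continuous and definable on $\Omega$, and consider

**5.1** $\qquad$ Minimize $f(x)$ subject to $x\in\Omega$, $G(x)\le b$.

Multipliers are known to exist for generic right hand sides (see [Bolte, Hochart and Pauwels, 2018]). Theorem 1.3 bounds them by the gradient of a single bounded function, for all objectives at once. Part (a) below combines 1.4 with the distance penalty of [Clarke, 1983].

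**5.2 Theorem:** Let $\Phi$ be given by Theorem 1.3 for the sets 1.2. Let $f$ be any $L$-Lipschitz function on $\Omega$, definable or not, and let $X(b)\ne\emptyset$.

(a) For $L'>L$, the solutions of 5.1 are exactly the minimizers over $\Omega$ of $f(x)+L'\Phi(\max\{G(x),b\})$.

(b) Suppose $\Phi$ is differentiable at $b$, which holds outside a set of dimension less than $m$. Let $\bar x$ be a solution of 5.1, interior to $\Omega$, at which $f$ and $G$ are differentiable. Then $\bar x$ has Kuhn–Tucker multipliers satisfying $0\le\mu\le L\nabla\Phi(b)$.

*Proof:* Let $f_*$ be the optimal value. By 1.4, every $x\in\Omega$ satisfies

$$f(x)+L[\Phi(\max\{G(x),b\})-\Phi(b)]\ge f(x)+L\operatorname{dist}(x,X(b))\ge f_* .$$

The bracket vanishes on $X(b)$ and is positive elsewhere. This proves (a).

For (b), let $J$ index the constraints active at $\bar x$. The left side above is minimized at $\bar x$, so its directional derivatives there satisfy

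$$\nabla f(\bar x)p+L\sum_{j\in J}\partial_j\Phi(b)\,(\nabla G_j(\bar x)p)_+\ge0\qquad\text{for all }p .$$

This expression is the support function of the compact convex set $\nabla f(\bar x)+\sum_{j\in J}[0,L\partial_j\Phi(b)]\,\nabla G_j(\bar x)$. So that set contains $0$. ∎

**5.3 Remark:** Let $f$ and $G$ be definable and $C^1$ on $S$, and apply Theorem 4.2 to $(f,G)$. Then, for every $b$, each Kuhn–Tucker point $x$ for minimizing $f$ subject to $G\le b$ is a global minimizer over the feasible part of its piece. Indeed, a better feasible point in the piece would give a $p$ with $\nabla f(x)p<0$ and $\nabla G_j(x)p\le0$ for all active $j$. So the sufficiency property studied in [Martin, 1985] always holds piecewise, with pieces independent of $b$.

## 6. Examples

**6.1 Example ($\Phi$ cannot in general be separable):** Let $\Omega=[-1,1]^2$ and $G(u,v)=(u^2+v,\ u^2-v)$. For $s,t\in[0,\frac12]$ we have $X(t,-t)=\{(0,t)\}$, while $X(t+s,-t)$ contains $(\sqrt{s/2},\,t+s/2)$.

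If $\Phi(b)=\varphi_1(b_1)+\varphi_2(b_2)$, then $\varphi_1(t+s)-\varphi_1(t)\ge\sqrt{s/2}$ for all these $s,t$. Summing over finer and finer partitions of $[0,\frac12]$ gives a contradiction.

**6.2 Example (Failure for matrix inequalities):** For $t\in[0,1]$ and $s\in[1.1,1.2]$ put

$$Y(t,s)=\begin{pmatrix}t&t^2\\t^2&st^3\end{pmatrix},\qquad W(t,s)=([0,t]\times[0,2])\cup([0,2t]\times[0,s]).$$

We claim that $Y(t,s)\preceq Y(t',s')$, in the semidefinite order, implies $W(t,s)\subset W(t',s')$. The first entry gives $t\le t'$. The inclusion is then clear if $t'\ge2t$ or $s\le s'$.

Suppose instead that $t\le t'<2t$ and $s'<s$. If $t=t'$, the last entry of $Y(t',s')-Y(t,s)$ is negative. If $t<t'$, its determinant is less than

$$(t'-t)^2\,[1.2(t^2+tt'+t'^2)-(t+t')^2]=0.2\,(t'-t)^2(t^2-4tt'+t'^2)<0 .$$

This proves the claim.

On the compact semialgebraic set $\Omega=\{(z,t,s)\mid z\in W(t,s)\}$, consider the inequality $Y(t,s)\preceq B$. For $B=Y(t',s')$, its solution set projects onto $W(t',s')$.

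Hold $t'>0$ fixed and lower $s'$ from $1.2$ to $1.1$ in steps of size at most $t'$. Each step moves $W$ by its own size in Hausdorff distance, so the solution sets move by at least $0.1$ in total. Moreover $Y(t'/10,\,1.2)\preceq Y(t',\,1.1)$, because $0.9\times1.0988>0.99^2$.

We can therefore repeat the process for $t'=1,10^{-1},10^{-2},\dots$. This gives a decreasing sequence of right hand sides for which the sum in 1.5 is infinite. In particular, 1.5 does not hold for arbitrary nested sequences drawn from a semialgebraic family.

**6.3 Example (Full Newton steps):** Let $h(u,v)=(v(15+u^2),\ v^2(9-u^2))$. At $(\pm1,v)$ with $v\ne0$ the Jacobian is nonsingular, and the Newton step is $(\mp2,-3v/4)$. This step divides $\|h\|^2$ by at least 16, so Pshenichnyi's stepsize rule accepts it whenever its parameter satisfies $\varepsilon\le15/16$.

Started at $(1,1)$, algorithm 2.2 of [Huang, 1973] then generates $((-1)^i,4^{-i})$. The sequence is bounded and its residuals tend to zero, but it does not converge.
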